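\documentclass{article}

\usepackage{natbib,amsmath,amssymb}
\usepackage[margin=3.2cm]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{as}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\epf}{\hfill$\Box$\medskip}

\title{An exact condition for uniformity of the delta method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which functions admit a uniformly valid delta method? Kasy (2015) gave one condition for validity and another for failure, and left the cases between them open. We give a single condition that is necessary and sufficient in any fixed model with a locally unrestricted parameter. At every small scale, the function must be close to a linear map that produces the same limit distribution as its derivative. The limit need not be normal or have moments. We deduce that Kasy's sufficient condition is also necessary for functions of a scalar, for semialgebraic functions, and for normal limits with freely varying covariance. It is not necessary in general: for a slowly turning spiral, the delta method is uniformly valid although its linear term can have the wrong sign. For normal limit experiments we also treat restricted parameter spaces and functions that change with the sample size.
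\end{abstract}

\noindent\textsc{JEL Classification: C10\\
Key Words: delta method, uniform convergence, asymptotic linearity}

\section{Introduction}

The delta method approximates the distribution of a function $\phi(T_n)$ of an estimator by the distribution of a linear function of $T_n$. The approximation is reliable at a given large sample size only if its error is small at all parameter values simultaneously. Weak instruments and moment inequalities are familiar settings where it is not.

\citet[theorem 2]{kasy} relates this problem to the Taylor remainder of $\phi$, measured relative to the linear term. If the relative remainder vanishes uniformly, the approximation is uniformly valid. If it diverges along some parameter sequence, on a set of non-vanishing probability, the approximation is not uniformly valid. The theorem is silent in between. In particular, it can never establish failure for a Lipschitz function whose gradient is bounded away from zero, such as an absolute value or a maximum. Kasy expects that validity in the intermediate case would be an ``unlikely coincidence,'' and treats examples one at a time.

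The obstacle to a general result is that convergence in distribution says little about a function. Many nonlinear functions of a normal vector are exactly normal. We show that this cannot happen at all neighboring parameter values and all sample sizes at once. Throughout, the model and the estimator are given; we do not get to choose an unfavorable one.

There are three main results. Theorem \ref{th:exact} characterizes uniform validity by approximate linearity of $\phi$, with a slope that may depend on the scale. Theorem \ref{th:necessary} shows that in three broad classes of problems this slope must be the derivative, so that Kasy's sufficient condition is necessary. One class contains all functions built from arithmetic operations, roots, absolute values and maxima. Outside these classes the coincidence does occur, as proposition \ref{pr:spiral} shows. Theorem \ref{th:normal} deals with estimators that can fall outside the parameter space, and allows $\phi$ to depend on $n$, at the price of assuming a normal limit experiment.

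Section \ref{sec:lit} discusses related work, and section \ref{sec:prelim} sets out notation and assumptions. Section \ref{sec:main} states the theorems, which section \ref{sec:app} applies to examples. The proofs are collected in appendix \ref{sec:proofs}.

\section{Literature}\label{sec:lit}

The framework and the question are taken from \citet{kasy}. Other sufficient conditions for a uniform delta method appear in \citet[section 3.4]{vdv98} and \citet{belloni}. \citet{pinelis} give error bounds for smooth functions, and \citet{phillips} treats functions that depend on the sample size.

The closest converse results concern neighborhoods of one fixed parameter value. \citet{vdv91} shows that regular estimability implies differentiability, and \citet{hirano} prove impossibility results for directionally differentiable functionals. Building on \citet{dumbgen}, \citet{fang} show that for such functionals and normal limits, the bootstrap is consistent exactly when the directional derivative is linear. \citet{bei} rule out regular estimation near a point where the gradient vanishes and the Hessian does not. In these settings the rescaled function has a limit of known form, such as a positively homogeneous or a quadratic one. Here the parameter may approach an arbitrary singularity or escape to infinity, and the normalization varies with the parameter. The existence of limits of the rescaled function is part of what must be proved.

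Several ideas in the proofs are borrowed. The selection of points in lemma \ref{lem:interior} is the doubling argument of \citet{pqs}. The maximum principle in lemma \ref{lem:rigid} is modeled on the theorem of \citet{choquet} on bounded harmonic functions. Lemma \ref{lem:normal} belongs to the tradition of results on transformations that preserve normality, such as \citet{ghosh}. Spiral maps are classical examples of maps that are close to different rotations at different scales; see \citet{john}.

\section{Preliminaries}\label{sec:prelim}

The model is a family $P_\theta$, $\theta\in\Theta$. The statistic $T_n\in\R^d$ estimates $\mu=\mu(\theta)$, and we write
\[M=\mu(\Theta),\qquad S_n=r_n(T_n-\mu),\]
where $r_n\to\infty$ does not depend on $\theta$. The bounded Lipschitz distance $d^\theta_{BL}(Y,Z)$ is the supremum of $|\Ex_\theta f(Y)-\Ex_\theta f(Z)|$ over $1$-Lipschitz functions with $|f|\le1$. Equality in distribution is written $\sim$.

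\begin{defi}[Uniform convergence]
$Y_n$ converges to $Z_n$ uniformly in distribution if $\sup_\theta d^\theta_{BL}(Y_n,Z_n)\to0$. It does so uniformly in probability if $\sup_\theta P_\theta(\|Y_n-Z_n\|>\epsilon)\to0$ for every $\epsilon>0$.
\end{defi}

\begin{as}[Reduced form]\label{as:S}\leavevmode
\begin{enumerate}
\item $S_n$ converges uniformly in distribution to a vector $S$ with law $\nu_\theta$, and $r_{n+1}/r_n\to1$.
\item The family $\{\nu_\theta\}$ is tight, and every law in its weak closure $\mathcal N$ has a Lebesgue density.
\end{enumerate}
\end{as}

This is Kasy's assumption 1, with continuity of the limit law made uniform and with gaps in the sequence of rates excluded. Part 2 holds for centered normal laws whose covariance eigenvalues lie in a compact subset of $(0,\infty)$. It also holds for any single law with a density. The statistic $T_n$ itself may be discrete.

A converse needs enough parameter values to probe $\phi$ where $T_n$ falls. We use the convention $\dist(t,\emptyset)=\infty$.

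\begin{as}[Locally unrestricted parameter]\label{as:M}\leavevmode
\begin{enumerate}
\item $M$ is open, and $\lim_{\eta\to0}\limsup_n\sup_\theta P_\theta\big(r_n\dist(T_n,M^c)\le\eta\big)=0$.
\item If $\theta_j\in\Theta$, $m_j'\in M$ and $m_j'-\mu(\theta_j)\to0$, then there are $\theta_j'$ with $\mu(\theta_j')=m_j'$ and $d_{BL}(\nu_{\theta_j},\nu_{\theta_j'})\to0$.
\end{enumerate}
\end{as}

Part 2 holds if $\nu_\theta$ is a uniformly continuous function of $\mu$. It also holds if $\Theta=M\times\Gamma$ and $\nu_\theta$ depends only on the second coordinate, as in a location model with unknown error distribution. Part 1 is automatic in the usual situation where $M$ is $\R^d$ with the singular points of $\phi$ removed.

\begin{lem}[Algebraic singular sets]\label{lem:alg}
Suppose assumption \ref{as:S} holds, $M$ is open, and a nonzero polynomial vanishes on $M^c$. Then part 1 of assumption \ref{as:M} holds.
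\end{lem}

\section{The uniform delta method and its converse}\label{sec:main}

Let $\phi:\R^d\to\R^k$ be Borel measurable and continuously differentiable on $M$. Assume that no row $D_i(m)$ of its derivative $D(m)$ vanishes for $m\in M$. Following Kasy, put $E(m)=\diag(\|D_i(m)\|)^{-1}$ and
\begin{gather*}
X_n=r_nE(\mu)(\phi(T_n)-\phi(\mu)),\qquad X=E(\mu)D(\mu)S,\\
\Delta(t,m)=\frac{\|E(m)(\phi(t)-\phi(m)-D(m)(t-m))\|}{\|t-m\|}.
\end{gather*}
Kasy's sufficient condition is
\begin{equation}\label{eq:K}
\lim_{\epsilon\to0}\ \sup\{\Delta(t,m): t,m\in M,\ 0<\|t-m\|\le\epsilon\}=0.
\end{equation}
We have restricted $t$ to $M$, because under assumption \ref{as:M} the values of $\phi$ elsewhere are asymptotically irrelevant.

The exact condition replaces $E(\mu)D(\mu)$ by an arbitrary $k\times d$ matrix $L$, and charges $L$ only for the change it makes to the limit distribution:
\[
\Delta^*(\epsilon)=\sup_\theta\,\inf_L\left\{\sup_{t\in M,\ \|t-\mu\|\le\epsilon}\frac{\|E(\mu)(\phi(t)-\phi(\mu))-L(t-\mu)\|}{\epsilon}+d^\theta_{BL}(LS,X)\right\}.
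\]
This quantity involves $\phi$ and the limit laws, but not the finite-sample distribution of $T_n$.

\begin{theo}[Exact condition for uniformity]\label{th:exact}
Under assumptions \ref{as:S} and \ref{as:M}, the following are equivalent.
\begin{enumerate}
\item[(i)] $X_n$ converges uniformly in distribution to $X$.
\item[(ii)] $\Delta^*(\epsilon)\to0$ as $\epsilon\to0$.
\item[(iii)] There are nonrandom matrices $L_n(\theta)$ such that $X_n-L_nS_n\to0$ uniformly in probability and $L_nS$ converges uniformly in distribution to $X$.
\end{enumerate}
\end{theo}

Thus a nonlinear term of the same order as the linear term always destroys uniformity. The only possible coincidence is that $\phi$ is approximately linear with the wrong slope, and that the distribution of $S$ cannot tell the two slopes apart. The next theorem excludes this in most applications. We call $\phi$ \emph{semialgebraic} if its graph over $M$ is a finite union of sets defined by finitely many polynomial equations and inequalities.

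\begin{theo}[Necessity of a vanishing remainder]\label{th:necessary}
Suppose assumptions \ref{as:S} and \ref{as:M} hold.
\begin{enumerate}
\item $X_n-E(\mu)D(\mu)S_n\to0$ uniformly in probability if and only if \eqref{eq:K} holds.
\item In each of the following cases, $X_n$ converges uniformly in distribution to $X$ if and only if \eqref{eq:K} holds:
\begin{enumerate}
\item $d=1$;
\item $\phi$ is semialgebraic;
\item $\nu_\theta=N(0,\Sigma(\theta))$, and for some $\gamma>0$ each set $\{\Sigma(\theta):\mu(\theta)=m\}$, $m\in M$, contains a ball of radius $\gamma$ in the space of symmetric matrices.
\end{enumerate}
\item Condition \eqref{eq:K} implies
\begin{equation}\label{eq:G}
\lim_{\epsilon\to0}\ \sup\{\|E(m)(D(m')-D(m))\|: m,m'\in M,\ \|m'-m\|\le\epsilon\}=0,
\end{equation}
and is equivalent to it if $M$ is convex. Under \eqref{eq:G}, $D$ has a finite limit with nonzero rows at every boundary point of $M$.
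\end{enumerate}
\end{theo}

Part 2 does not extend to all functions, even in the simplest bivariate model. Write $w(x)=(\cos x,\sin x)$.

\begin{prop}[Uniformity with the wrong linear term]\label{pr:spiral}
Let $\Theta=M=\R^2\setminus\{0\}$, $T_n\sim N(\mu,I/n)$, $r_n=\sqrt n$, and
\[\phi(t)=t\cdot w(\beta(\|t\|)),\qquad\beta(\rho)=\log\log(3+1/\rho),\qquad\phi(0)=0.\]
Then $X_n$ converges uniformly in distribution to $X\sim N(0,1)$. Along some parameter sequence, however, $X_n=-E(\mu)D(\mu)S_n+o_P(1)$. In particular \eqref{eq:K} fails.
\end{prop}

Assumption \ref{as:M} excludes, for instance, an asymptotically normal estimator of a parameter known to lie in a half-space. The last theorem covers such cases. It does not use assumptions \ref{as:S} and \ref{as:M}.

\begin{theo}[Restricted parameters and drifting functions]\label{th:normal}
Let $M$ be a Borel set. Let $\phi_n$ be Borel functions, differentiable at every point of $M$ with derivatives that have nonzero rows, and define $X_n$ and $X$ using $\phi_n$. Suppose that
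\begin{enumerate}
\item $S_n$ converges uniformly in distribution to $S\sim N(0,\Sigma(\theta))$, with the eigenvalues of $\Sigma(\theta)$ in a fixed compact subset of $(0,\infty)$;
\item $p:=\liminf_n\inf_\theta P_\theta(T_n\in M)>0$;
\item for all $\theta_n$ and bounded $h_n$ with $\mu(\theta_n)+h_n/r_n\in M$, there are $\theta_n'$ with $\mu(\theta_n')=\mu(\theta_n)+h_n/r_n$ for which the log likelihood ratio of the laws of $T_n$ under $\theta_n'$ and $\theta_n$ equals
\[h_n^\top\Sigma(\theta_n)^{-1}S_n-\tfrac12h_n^\top\Sigma(\theta_n)^{-1}h_n+o_{P_{\theta_n}}(1).\]
\end{enumerate}
Then statements (i) and (iii) of theorem \ref{th:exact} are equivalent.
\end{theo}

\noindent\textbf{Remarks:}
\begin{itemize}
\item Condition 3 is the usual local asymptotic normality expansion for an efficient estimator. It holds exactly if $T_n\sim N(\mu,\Sigma/n)$ with fixed $\Sigma$.
\item Kasy's theorem needs no assumption on the size of $M$, but the implication from (i) to (iii) does. Let $\Theta=M$ consist of the points $m_j=(3j,0)$, $j\ge1$, let $T_n\sim N(\mu,I/n)$, and put $\phi(m_j+x)=x\cdot w(j\|x\|^2)$ for $\|x\|\le1$. Outside the event $\|S_n\|>\sqrt n$ we have $X_n=S_n\cdot w(j\|S_n\|^2/n)$. This variable is standard normal, as conditioning on $\|S_n\|$ shows. So (i) holds, while (iii) fails along $j=n$.
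\end{itemize}

\section{Applications}\label{sec:app}

Assumptions \ref{as:S} and \ref{as:M} are in force except in the final example. The conclusions hold for every limit law that these assumptions allow.

\subsection{Stylized examples}

Let $d=k=1$ and $M=\R$. By theorem \ref{th:necessary}, \emph{the delta method is uniformly valid if and only if $\log|\phi'|$ is uniformly continuous}. It is therefore uniformly valid for $e^t$, but not for a function with $\phi'(t)=2+\sin(t^2)$. The latter function is smooth and has $\Delta\le2$, so it lies in the intermediate case.

For $1/t$, $t^2$ and $|t|$ on $\R\setminus\{0\}$, and for $\sqrt t$ on $(0,\infty)$, the derivative has no finite nonzero limit at $0$. Uniformity fails in all four of Kasy's examples for this one reason.

\subsection{Polynomials}

Let $\phi$ be a nonconstant scalar polynomial and $M=\{m:D(m)\ne0\}$. Then \emph{the delta method is uniformly valid if and only if}
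\[\sup_{m\in M}\frac{|\partial^\alpha\phi(m)|}{\|D(m)\|}<\infty\qquad\text{for all multi-indices with }|\alpha|\ge2.\]
Indeed, $M$ is dense and all norms on polynomials of bounded degree are equivalent. The supremum of $\Delta(t,m)$ over $0<\|t-m\|\le\epsilon$ is thus within constant factors of $\max_{|\alpha|\ge2}\epsilon^{|\alpha|-1}|\partial^\alpha\phi(m)|/\|D(m)\|$, and case (b) of theorem \ref{th:necessary} applies.

\subsection{Weak instruments and moment inequalities}

The functions $t_1/t_2$ on $\{m_2\ne0\}$, $\max(t_1,t_2)$ on $\{m_1\ne m_2\}$, and $\|t\|$ on $\{m\ne0\}$ are semialgebraic. None has a derivative that extends continuously to the boundary, so uniformity fails for each. The last two have bounded $\Delta$.

Finally, consider $\max(t_1,t_2)$ on the half-plane $M=\{m_1>m_2\}$, with $T_n\sim N(\mu,I/n)$. Along $\mu_n=(1/n,0)$ we have $X_n=\max(S_{n1},S_{n2})+o(1)$, so uniformity fails by theorem \ref{th:normal}. Yet $\phi$ is linear on $M$, and $\Delta^*=0$. This is why theorem \ref{th:normal} is stated in terms of (iii) and not (ii).

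\section{Conclusion}

When the parameter is locally unrestricted, a uniformly correct delta-method distribution forces approximate linearity. For functions of a scalar, for semialgebraic functions, and for normal limits with freely varying covariance, uniformity can therefore be decided from the Taylor remainder alone. In general one must allow the slope to change with the scale, in ways that the limit distribution does not detect. We have not characterized uniformity when the limit is non-normal and the estimator also leaves the parameter space with non-vanishing probability.

\appendix
\section{Proofs}\label{sec:proofs}

We use two consequences of assumption \ref{as:S} repeatedly.

First, the laws of $u\cdot S$, for $\|u\|=1$ and $S$ with law in $\mathcal N$, form a compact family of laws without atoms. Hence there are constants $0<c<2C$ such that, throughout this family,
\begin{equation}\label{eq:cC}
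P(|u\cdot S|\le C)\ge0.95,\qquad P(u\cdot S\in I)\le0.05\ \text{ for every interval $I$ of length at most }c.
\end{equation}
If the bounded Lipschitz distance between $Y_j$ and members of this family tends to zero, then $Y_j$ is tight and its limit laws have no atoms. By P\'olya's theorem, applied along subsequences, the uniform distance between the distribution functions then tends to zero as well.

Second, if $q$ is integrable then $\int|q(s-x)-q(s)|\,ds\to0$ as $x\to0$. So if $S$ has a density, the total variation distance between $h+\tau S$ and $\tau S$ tends to zero as $\tau\to\infty$, uniformly over bounded $h$.

\pf{lemma \ref{lem:alg}}
Otherwise there are $\eta_j\to0$, $n_j\to\infty$ and $\theta_j$ along which the probability in assumption \ref{as:M} stays away from zero. Let $Q$ be the polynomial, and let $Q_j(s)$ be $Q(\mu(\theta_j)+s/r_{n_j})$ divided by the norm of its coefficient vector. Along a subsequence, $Q_j\to Q_\infty\ne0$ locally uniformly. By Skorokhod's representation we may also assume $S_{n_j}\to S$ almost surely, where $S$ has a density. Almost surely $Q_\infty(S)\ne0$, so some neighborhood of $S$ eventually contains no zero of $Q_j$. The probability therefore tends to zero, a contradiction.
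\epf

\subsection*{Rescaling}

From here through lemma \ref{lem:slope}, we suppose that assumptions \ref{as:S} and \ref{as:M} and statement (i) hold. Each component of $\phi$ inherits (i), so we take $k=1$ and write $a(m)=\|D(m)\|$.

Given $\theta_j\in\Theta$ and $0<\sigma_j\to0$, put $m_j=\mu(\theta_j)$, $M_j=(M-m_j)/\sigma_j$, and
\[
g_j(s)=\frac{\phi(m_j+\sigma_js)-\phi(m_j)}{\sigma_ja(m_j)},\qquad
\alpha_j(s)=\|\nabla g_j(s)\|=\frac{a(m_j+\sigma_js)}{a(m_j)},
\]
the latter for $s\in M_j$. Call $(\theta_j,\sigma_j)$ a \emph{frame} if $\nu_{\theta_j}$ converges to some $\nu$, and the $1$-Lipschitz functions $\delta_j=\min(1,\dist(\cdot,M_j^c))$ and $\dist(\cdot,M_j)$ converge locally uniformly. Every sequence has a subsequence that is a frame.

In a frame, $S$ denotes a vector with law $\nu$. Let $\delta=\lim\delta_j$, let $U$ be the open set $\{\delta>0\}$, and let $H$ be the closed set where $\lim\dist(\cdot,M_j)=0$. Then $0\in H$, $U\subset H$, and every compact subset of $U$ eventually lies in $M_j$. Call a sequence $h_j\in M_j$ \emph{admissible} if it converges. The limits of admissible sequences are exactly the points of $H$.

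\begin{lem}[Uniformity in a frame]\label{lem:frame}
Let $h_j\to h$ be admissible, let $u_j=\nabla g_j(h_j)/\alpha_j(h_j)$, and let $\tau>0$. Then $h+\tau S\in U$ almost surely. On a suitable probability space there are random vectors $V_j\to h+\tau S$ almost surely with
\begin{equation}\label{eq:frame}
d_{BL}\left(\frac{g_j(V_j)-g_j(h_j)}{\tau\alpha_j(h_j)},\ u_j\cdot S\right)\to0.
\end{equation}
\end{lem}

\pf{lemma \ref{lem:frame}}
Choose $\theta_j'$ with $\mu(\theta_j')=m_j+\sigma_jh_j$ and $\nu_{\theta_j'}\to\nu$. Since $r_{n+1}/r_n\to1$, there are $n_j\to\infty$ with $r_{n_j}\tau\sigma_j\to1$. Let $V_j$ have the law of $(T_{n_j}-m_j)/\sigma_j$ under $\theta_j'$. It converges in distribution to $h+\tau S$, and Skorokhod's representation makes the convergence almost sure. The ratio in \eqref{eq:frame} has the law of $X_{n_j}/(r_{n_j}\tau\sigma_j)$ under $\theta_j'$, so \eqref{eq:frame} follows from (i). Finally,
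\[P(\delta(h+\tau S)=0)\le\liminf_jP(\delta_j(V_j)<\eta)\]
for each $\eta>0$, and the right side tends to zero with $\eta$ by assumption \ref{as:M}.
\epf

Call an admissible sequence \emph{exact} if, for every $\tau>0$, \eqref{eq:frame} also holds with $h_j+\tau S$ in place of $V_j$. Since $V_j-(h_j+\tau S)\to0$, the following condition is sufficient:
\begin{itemize}
\item[($*$)] For every $\tau>0$, almost surely $h+\tau S$ has a neighborhood on which the functions $g_j/\alpha_j(h_j)$, for large $j$, have a common Lipschitz constant.
\end{itemize}

\begin{lem}[Comparison of two points]\label{lem:two}
Let $K_0=2C/c$. If the zero sequence and $(h_j)$ are both exact, then $g_j(h_j)$ is bounded, and $1/K_0\le\alpha_j(h_j)\le K_0$ for large $j$.
\end{lem}

\pf{lemma \ref{lem:two}}
Fix $\tau$ so large that the probabilities which $\tau S$ and $h_j+\tau S$ assign to any Borel set differ by at most $1/2$. The same then holds for $A_j=g_j(\tau S)$ and $B_j=g_j(h_j+\tau S)$. Let
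\[I=[-C\tau,C\tau],\qquad I_j=g_j(h_j)+\alpha_j(h_j)I.\]
By exactness and \eqref{eq:cC}, for large $j$ we have $P(A_j\in I)\ge0.9$ and $P(B_j\in I_j)\ge0.9$. Hence $P(A_j\in I_j)\ge0.4$ and $P(B_j\in I)\ge0.4$.

For large $j$, $A_j$ gives probability at most $0.1$ to intervals of length $c\tau$, and $B_j$ does so to intervals of length $c\tau\alpha_j(h_j)$. Thus $2C\alpha_j(h_j)>c$ and $2C>c\,\alpha_j(h_j)$. Moreover $I$ and $I_j$ intersect, since $0.9+0.4>1$. This gives $|g_j(h_j)|\le C\tau(1+K_0)$.
\epf

\begin{lem}[Gradient bound away from the boundary]\label{lem:interior}
Let $K=2K_0$ and $b(m)=\min(1,\dist(m,M^c))$. There is $c_1\in(0,1]$ such that $a(m')/a(m)\in[1/K,K]$ whenever $m\in M$ and $\|m'-m\|<c_1b(m)$.
\end{lem}

\pf{lemma \ref{lem:interior}}
Let $\rho(m)$ be the largest $\rho\le b(m)$ such that the ratio lies in $[1/K,K]$ for all $\|m'-m\|<\rho$. Since $a$ is positive and continuous, $\rho$ is bounded away from zero on compact subsets of $M$. If the lemma fails, there are $x_j\in M$ with $\rho(x_j)<b(x_j)/(4j)$.

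Start at $x_j$. Whenever the current point $x$ has a point $y$ within distance $j\rho(x)$ with $\rho(y)<\rho(x)/2$, move to $y$. All points considered lie within $2j\rho(x_j)<b(x_j)/2$ of $x_j$, hence in a compact subset of $M$. The procedure therefore stops, at a point $m_j$. Put $\sigma_j=\rho(m_j)$. Then $\sigma_j\to0$, $\sigma_j<b(m_j)$, and $\rho\ge\sigma_j/2$ on the ball of radius $j\sigma_j$ around $m_j$.

Choose $\theta_j$ with $\mu(\theta_j)=m_j$. By maximality of $\rho(m_j)$ and continuity, there is a unit vector $h_j$ with $\alpha_j(h_j)\in\{1/K,K\}$. Pass to a frame in which $h_j$ converges. Cutting the segment from $0$ to $s$ into pieces shorter than $1/2$ gives
\[\alpha_j(s)\le K^{2\|s\|+1}\qquad\text{for }\|s\|\le j.\]
So ($*$) holds for the zero sequence and for $(h_j)$. Lemma \ref{lem:two} now contradicts $\alpha_j(h_j)\in\{1/K,K\}$.
\epf

\begin{lem}[Lipschitz bound]\label{lem:lip}
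There are $\epsilon_0>0$ and $K_1<\infty$ such that, for $m,m'\in M$ with $\|m'-m\|\le\epsilon_0$,
\[a(m')\le K_1a(m),\qquad|\phi(m')-\phi(m)|\le K_1a(m)\|m'-m\|.\]
\end{lem}

\pf{lemma \ref{lem:lip}}
We first show that the zero sequence is exact in every frame. Fix $\tau>0$ and a point $s\in U$ in the support of $\tau S$; almost every value of $\tau S$ is such a point. By lemma \ref{lem:interior} there is an open ball $B$ around $s$ such that, for large $j$, $B\subset M_j$ and $\alpha_j/\alpha_j(s)\in[1/K,K]$ on $B$. To verify ($*$) it is thus enough to show that $\limsup_j\alpha_j(s)<\infty$.

Suppose that $\alpha_j(s)\to\infty$ along a subsequence. The functions $G_j=(g_j-g_j(s))/\alpha_j(s)$ are $K$-Lipschitz on $B$, so we may assume that they converge uniformly on $B$ to some $G$. Take $V_j\to\tau S$ from lemma \ref{lem:frame}. Since $g_j(V_j)$ is tight,
\[G_j(V_j)+g_j(s)/\alpha_j(s)\to0\quad\text{in probability}.\]
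On the event $\{\tau S\in B\}$, which has positive probability, $G_j(V_j)\to G(\tau S)$. The second summand is nonrandom, so $G(\tau S)$ equals a constant $y$ almost surely on this event. Hence $Z=\{x\in B:G(x)=y\}$ has positive Lebesgue measure.

Let $h\in Z$ be a Lebesgue density point of $Z$. Since $S$ has a density, $P(h+\tau'S\in Z)>0$ for some small $\tau'>0$. Apply lemma \ref{lem:frame} to the constant sequence $h$ and to $\tau'$, obtaining $V_j'$. The ratio in \eqref{eq:frame} is
\[\frac{\alpha_j(s)}{\tau'\alpha_j(h)}\big(G_j(V_j')-G_j(h)\big),\]
which tends to zero on $\{h+\tau'S\in Z\}$. Its limit laws have no atoms, so this is a contradiction.

It follows that every admissible sequence $(h_j)$ is exact. Indeed, with $\theta_j'$ as in the proof of lemma \ref{lem:frame}, its exactness is the exactness of the zero sequence in the frame $(\theta_j',\sigma_j)$.

If the lemma were false, there would be $m_j,m_j'\in M$ with $0<\sigma_j=\|m_j'-m_j\|\to0$ and $\alpha_j(h_j)+|g_j(h_j)|\to\infty$, where $h_j=(m_j'-m_j)/\sigma_j$. In a frame in which $h_j$ converges, this contradicts lemma \ref{lem:two}.
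\epf

The next lemma identifies the limits of the rescaled functions.

\begin{lem}[Rigidity]\label{lem:rigid}
Let $S$ have a density. Let $H$ be a nonempty closed set such that $h+\tau S\in H$ almost surely, for all $h\in H$ and $\tau>0$. Let $g:\R^d\to\R$ be $\Lambda$-Lipschitz. Suppose that for each $h\in H$ the law of
\[A(h,\tau)=\big(g(h+\tau S)-g(h)\big)/\tau\]
does not depend on $\tau$. Then $g$ agrees on $H$ with an affine function.
\end{lem}

\pf{lemma \ref{lem:rigid}}
We have $|A(h,\tau)-A(h',\tau)|\le2\Lambda\|h-h'\|/\tau$. Letting $\tau\to\infty$ shows that the law does not depend on $h\in H$ either.

For $v\in\R^d$ let $H_v=\{h\in H:h+v\in H\}$. If $h\in H_v$, then $h+\tau S\in H_v$ almost surely. If $h\in H$, then $P(h+\tau S\in H_v)\to1$ as $\tau\to\infty$, by the total variation bound. So any two of the sets $H_v$ intersect.

Fix $v$ and consider the bounded function $f(x)=g(x+v)-g(x)$. For $h\in H_v$,
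\[0=\tau\,\Ex[\arctan A(h+v,\tau)-\arctan A(h,\tau)]=\Ex\big[W\,(f(h+\tau S)-f(h))\big],\]
where $W$ is the average of $1/(1+x^2)$ over the interval between the two arguments. Both arguments are bounded by $\Lambda\|S\|$ in absolute value, so
\[\omega(S)\le W\le1,\qquad\omega(s):=1/(1+\Lambda^2\|s\|^2).\]
Let $f^+$ and $f^-$ be the supremum and infimum of $f$ on $H_v$. Then
\[\Ex[\omega(S)(f^+-f(h+\tau S))]\le\Ex[W(f^+-f(h+\tau S))]=(f^+-f(h))\Ex W\le f^+-f(h).\]
In the same way, $\Ex[\omega(S)(f(h'+\tau S)-f^-)]\le f(h')-f^-$ for $h'\in H_v$. Adding the two inequalities gives
\[(f^+-f^-)\Ex\,\omega(S)+\Ex\big[\omega(S)(f(h'+\tau S)-f(h+\tau S))\big]\le f^+-f(h)+f(h')-f^-.\]
Let $q$ be $\omega$ times the density of $S$. The second term on the left is at most
\[\sup|f|\int|q(s-(h'-h)/\tau)-q(s)|\,ds\]
in absolute value, so it vanishes as $\tau\to\infty$. Next let $f(h)\to f^+$ and $f(h')\to f^-$. We obtain $f^+=f^-$.

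Thus $g(h+v)-g(h)$ has a constant value $\lambda(v)$ on $H_v$. Taking $h\in H_v\cap H_{v+v'}$, so that $h+v\in H_{v'}$, gives $\lambda(v+v')=\lambda(v)+\lambda(v')$. Since $|\lambda(v)|\le\Lambda\|v\|$, the map $\lambda$ is linear. Finally $g(h')-g(h)=\lambda(h'-h)$ for all $h,h'\in H$.
\epf

Let $\Lambda=K_1^2$. By lemma \ref{lem:lip}, $\phi/a(m)$ is $\Lambda$-Lipschitz on the points of $M$ within $\epsilon_0/2$ of $m$. We use its McShane extension
\[F(m,x)=\inf_{t\in M,\ \|t-m\|\le\epsilon_0/2}\left\{\frac{\phi(t)-\phi(m)}{a(m)}+\Lambda\|m+x-t\|\right\},\qquad \bar g_j(s)=\frac{F(m_j,\sigma_js)}{\sigma_j}.\]
The function $\bar g_j$ is $\Lambda$-Lipschitz on $\R^d$, and equals $g_j$ at all $s\in M_j$ with $\|s\|\le\epsilon_0/(2\sigma_j)$.

\begin{lem}[Slope of a frame]\label{lem:slope}
Every frame has a subsequence along which $\nabla g_j(0)\to u$ and $\bar g_j\to g$ locally uniformly, where $g(s)=\ell\cdot s$ on $H$ and $\ell\cdot S\sim u\cdot S$. Along this subsequence,
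\begin{equation}\label{eq:slope}
\sup_{s\in M_j,\ \|s\|\le R}|g_j(s)-\ell\cdot s|\to0\qquad\text{for every }R.
\end{equation}
\end{lem}

\pf{lemma \ref{lem:slope}}
The limits exist along a subsequence by the Arzel\`a--Ascoli theorem. Let $h\in H$ and let $h_j\to h$ be admissible. By lemma \ref{lem:lip}, $\nabla g_j(h_j)$ is bounded. Let $z$ be one of its limit points. In lemma \ref{lem:frame}, almost surely $V_j\in M_j$ eventually, so $g_j(V_j)\to g(h+\tau S)$. Therefore
\[(g(h+\tau S)-g(h))/\tau\sim z\cdot S\qquad\text{for every }\tau>0.\]
Lemma \ref{lem:rigid} and $g(0)=0$ give $g(s)=\ell\cdot s$ on $H$. The case $h_j=0$ gives $\ell\cdot S\sim u\cdot S$. Every limit point of a bounded sequence $s_j\in M_j$ lies in $H$, which gives \eqref{eq:slope}.
\epf

We call $\ell$ the \emph{slope}. It is determined by $g$ and $H$, since $H$ contains the nonempty open set $U$.

\subsection*{Main results}

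\pf{theorem \ref{th:exact}}

\emph{(i) implies (ii).} Take any $\theta_j$ and $\epsilon_j\to0$. Pass to a frame with $\sigma_j=\epsilon_j$, apply lemma \ref{lem:slope} to each component of $\phi$, and let $L$ have the slopes as its rows. By \eqref{eq:slope}, the first term in the definition of $\Delta^*$ tends to zero at $(\theta_j,\epsilon_j,L)$. Choose $n_j$ with $r_{n_j}\epsilon_j\to1$. Since $P_{\theta_j}(T_{n_j}\in M)\to1$ and $S_{n_j}$ is tight, \eqref{eq:slope} also gives
\begin{equation}\label{eq:lin}
X_{n_j}-LS_{n_j}\to0\quad\text{in probability under }\theta_j.
\end{equation}
With (i), this yields $d^{\theta_j}_{BL}(LS,X)\to0$. Every sequence $(\theta_j,\epsilon_j)$ has such a subsequence, so (ii) holds.

\emph{(ii) implies (iii).} Let $R_n\to\infty$ so slowly that $\epsilon_n=R_n/r_n\to0$ and $R_n\Delta^*(\epsilon_n)\to0$. Let $L_n(\theta)$ attain the infimum in $\Delta^*(\epsilon_n)$ to within $R_n^{-2}$. Then $L_nS$ converges uniformly in distribution to $X$. The event $\{T_n\in M,\ \|S_n\|\le R_n\}$ has probability tending to one uniformly, and on it
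\[\|X_n-L_nS_n\|\le R_n\Delta^*(\epsilon_n)+1/R_n\to0.\]

\emph{(iii) implies (i).} Along any sequence $\theta_n$, $X$ is tight, and so is $L_nS$. By \eqref{eq:cC}, $L_n(\theta_n)$ is therefore bounded. Hence $d^{\theta_n}_{BL}(L_nS_n,L_nS)\to0$, and (i) follows from the triangle inequality.
\epf

\pf{theorem \ref{th:necessary}}

\emph{Part 1.} The norm of $X_n-E(\mu)D(\mu)S_n$ is $\Delta(T_n,\mu)\|S_n\|$, or zero if $T_n=\mu$. As in Kasy's proof, \eqref{eq:K} makes it uniformly negligible. Conversely, suppose it is uniformly negligible. Then (iii) holds, and hence (i). Take distinct $m_j,t_j\in M$ with $\epsilon_j=\|t_j-m_j\|\to0$, and $\theta_j$ with $\mu(\theta_j)=m_j$. Pass to a subsequence as in the preceding proof, so that $E(m_j)D(m_j)\to A$, say. By \eqref{eq:lin}, $(L-A)S=0$ almost surely, so $L=A$. Now \eqref{eq:slope} gives $\Delta(t_j,m_j)\to0$ along the subsequence. This proves \eqref{eq:K}.

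\emph{Part 2.} Sufficiency follows from part 1. Suppose that (i) holds and \eqref{eq:K} fails. Then \eqref{eq:K} fails for some component, so we may take $k=1$. By \eqref{eq:slope} there is a frame $(\theta_j,\epsilon_j)$ whose slope $\ell^*$ differs from $u=\lim D(m_j)/a(m_j)$. The support of $\nu$ spans $\R^d$, so it contains a point $v$ with $\ell^*\cdot v\ne u\cdot v$. Let $J$ be the open interval between these two numbers, and put
\[f_j(\rho)=F(m_j,\rho v)/\rho,\qquad\rho>0.\]
Consider any frame $(\theta_j,\rho_j)$ with these $\theta_j$ and with a slope $\ell$. Its set $H$ is closed and contains $\tau S$ almost surely, so it contains $\tau v$. Hence $f_j(\tau\rho_j)=\bar g_j(\tau v)/\tau\to\ell\cdot v$ for every $\tau>0$.

In particular $f_j(\epsilon_j)\to\ell^*\cdot v$. Also $f_j$ is continuous, and $f_j(0+)=D(m_j)v/a(m_j)\to u\cdot v$. So for each $y\in J$ and large $j$ there is $\rho_j\in(0,\epsilon_j)$ with $f_j(\rho_j)=y$. Lemma \ref{lem:slope} gives a subsequence, depending on $y$, and a slope $\ell_y$ with
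\begin{equation}\label{eq:y}
\ell_y\cdot v=y,\qquad\ell_y\cdot S\sim u\cdot S,\qquad f_j(\tau\rho_j)\to y\ \text{ for every }\tau>0.
\end{equation}
In each of the three cases we show that this is possible for only finitely many $y$, which is a contradiction.

(a) If $d=1$, then $|\ell_y||S|\sim|S|$ and $S\ne0$ almost surely. So $\ell_y=\pm1$.

(b) By the Tarski--Seidenberg theorem, sets defined from semialgebraic sets by first-order formulas are semialgebraic \citep[section 2.2]{bcr}. So $(m,\rho)\mapsto F(m,\rho v)/\rho$ is semialgebraic, and its graph is described by the signs of finitely many polynomials. For fixed $m$, the graph has empty interior in the plane. Each of its points is therefore a zero of one of those polynomials that do not vanish identically at this $m$. Their product is a nonzero polynomial $Q_j$, of degree at most some $N$ independent of $j$, with $Q_j(\rho,f_j(\rho))=0$ for all $\rho>0$. Write
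\[Q_j(\rho,y)=\sum_{i=0}^Nc_{ji}\,\rho^iq_{ji}(y),\]
where each polynomial $q_{ji}$ has a coefficient vector of norm one. Before choosing $y$, pass to a subsequence along which $q_{ji}\to q_i\ne0$ for every $i$.

Now take $y\in J$, and divide the identity $Q_j(\tau\rho_j,f_j(\tau\rho_j))=0$ by $\max_i|c_{ji}|\rho_j^i$. Along a further subsequence, \eqref{eq:y} gives $\sum_i\gamma_i\tau^iq_i(y)=0$ for all $\tau>0$, with constants $\gamma_i$ that are not all zero. So $y$ is a root of one of $q_0,\dots,q_N$.

(c) Pass to a subsequence along which the centers of the balls at $m_j$ converge to $\Sigma_0$. Let $\Sigma$ be symmetric and within $\gamma/2$ of $\Sigma_0$. For large $j$ there is $\theta_j''$ with $\mu(\theta_j'')=m_j$ and $\Sigma(\theta_j'')=\Sigma$. The frame $(\theta_j'',\rho_j)$ has the same $\bar g_j$ and $H$ as $(\theta_j,\rho_j)$, and hence the same slope. Lemma \ref{lem:slope} gives $\ell_y^\top\Sigma\ell_y=u^\top\Sigma u$. This holds for an open set of $\Sigma$, so $\ell_y\ell_y^\top=uu^\top$ and $\ell_y=\pm u$.

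\emph{Part 3.} Suppose \eqref{eq:K} holds, so that (i) holds. We may take $k=1$. Let $m_j,m_j'\in M$ with $0<\sigma_j=\|m_j'-m_j\|\to0$, and put $h_j=(m_j'-m_j)/\sigma_j$. By lemma \ref{lem:lip} we can pass to a frame with $h_j\to h$, $\nabla g_j(0)\to u$ and $\nabla g_j(h_j)\to z$. For $s\in U$, condition \eqref{eq:K} at $m_j$ and at $m_j'$ gives
\[g_j(s)\to u\cdot s,\qquad g_j(s)-g_j(h_j)\to z\cdot(s-h).\]
Since $U$ is open and nonempty, $z=u$. This proves \eqref{eq:G}. If $M$ is convex, the converse follows by integrating $D$ along the segment from $m$ to $t$. Finally, \eqref{eq:G} implies that near a boundary point of $M$ each $\|D_i\|$ is bounded above and away from zero. It then implies that $D$ satisfies the Cauchy criterion at that point.
\epf

\pf{proposition \ref{pr:spiral}}
Assumptions \ref{as:S} and \ref{as:M} hold, by lemma \ref{lem:alg}. With $\rho=\|t\|$,
\[\|D(t)-w(\beta(\rho))\|\le\rho|\beta'(\rho)|=\frac1{(3\rho+1)\log(3+1/\rho)}\le\frac1{\log3}<1,\]
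and $\rho\beta'(\rho)\to0$ as $\rho\to0$. So $\|D\|$ is bounded above and away from zero, and tends to $1$ at the origin.

We verify (ii) along sequences $m_j$ and $\epsilon_j\to0$. The second derivatives of $\phi$ are bounded outside any neighborhood of the origin. So if $m_j$ stays away from the origin, $L=E(m_j)D(m_j)$ works. If $m_j\to0$, put $\rho_j=\max(\|m_j\|,\epsilon_j)$ and $L_j=w(\beta(\rho_j))$. This is a unit vector, so $L_jS\sim X$. Fix $0<\eta<1/2$. Because $\rho\beta'(\rho)\to0$, we have $D(t)-L_j\to0$ uniformly on $\eta\rho_j\le\|t\|\le2\rho_j$. A segment of length at most $\epsilon_j$ starting at $m_j$ lies in this annulus, apart from a part of length at most $4\eta\epsilon_j$; that part is empty if $\|m_j\|\ge2\epsilon_j$. Integrating along the segment, and then letting $\eta\to0$, gives
\begin{equation}\label{eq:spiral}
\sup_{\|t-m_j\|\le\epsilon_j}|\phi(t)-\phi(m_j)-L_j(t-m_j)|=o(\epsilon_j).
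\end{equation}
Since $E(m_j)\to1$, (ii) holds, and (i) follows.

Now choose $\mu_n$ with $\beta(\|\mu_n\|)=\beta(n^{-1/2})+\pi$, so that $\|\mu_n\|<n^{-1/2}$. Applying \eqref{eq:spiral} with radius $Rn^{-1/2}$, for each $R\ge1$, gives $X_n=w(\beta(n^{-1/2}))\cdot S_n+o_P(1)$. On the other hand, $E(\mu_n)D(\mu_n)=-w(\beta(n^{-1/2}))+o(1)$.
\epf

\begin{lem}[Normality under exponential tilting]\label{lem:normal}
Let $S\in\R^d$ and $Y\in\R$ be defined on one probability space, each with a centered nondegenerate normal law. Suppose that $Y$ is normal under the probability measure with density proportional to $e^{z\cdot S}$, for all $z$ in a set $Z$ of positive Lebesgue measure. Then $(S,Y)$ is jointly normal.
\end{lem}

\pf{lemma \ref{lem:normal}}
Using a regular conditional distribution, put $\kappa(z,y)=\log\Ex[e^{z\cdot S}\mid Y=y]$. Since $\Ex e^{\eta\|S\|^2}<\infty$ for small $\eta>0$, the function $\kappa(\cdot,y)$ is finite, convex and real analytic on $\R^d$ for almost every $y$.

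For $z\in Z$, $e^{\kappa(z,\cdot)}$ is proportional to a ratio of two normal densities, so $\kappa(z,\cdot)$ is almost everywhere a polynomial of degree at most two. By Fubini's theorem, for almost all $(y_0,\dots,y_3)$ its third divided difference at these points vanishes for almost all $z\in Z$. By analyticity it vanishes for all $z$. Fixing suitable $y_1,y_2,y_3$, we obtain for almost every $y$
\[\kappa(z,y)=\kappa_0(z)+\kappa_1(z)y+\kappa_2(z)y^2\qquad\text{for all }z\in\R^d,\]
with $\kappa_i(0)=0$.

Dividing by $y^2$ and letting $y\to\infty$ shows that $\kappa_2$ is convex. Finiteness of $\Ex e^{\kappa(z,Y)}=\Ex e^{z\cdot S}$ gives $\kappa_2\le1/(2\Var Y)$. A convex function on $\R^d$ that is bounded above is constant, so $\kappa_2=0$. Dividing by $|y|$ and letting $y\to\pm\infty$ now shows that $\kappa_1$ and $-\kappa_1$ are both convex. So $\kappa_1(z)=z\cdot v$ for some $v$.

The conditional moment generating function of $S-vY$ is therefore $e^{\kappa_0}$, whatever the value of $Y$. Thus $S-vY$ is independent of $Y$. It is normal, because $\kappa_0(z)=\log\Ex e^{z\cdot S}-\log\Ex e^{(z\cdot v)Y}$ is quadratic.
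\epf

\pf{theorem \ref{th:normal}}
That (iii) implies (i) was shown in the proof of theorem \ref{th:exact}, by an argument that applies here too. Suppose (i) holds. Statement (iii) is equivalent to
\[\sup_\theta\inf_L\big\{\Ex_\theta\min(1,\|X_n-LS_n\|)+d^\theta_{BL}(LS,X)\big\}\to0.\]
Take any sequence $\theta_n$ and any subsequence of sample sizes. Write $\mu_n=\mu(\theta_n)$ and $M_n=r_n(M-\mu_n)$. Along a further subsequence, $\Sigma(\theta_n)\to\Sigma$, $(S_n,X_n)$ converges in distribution to some $(S,Y)$, and $\dist(\cdot,M_n)$ converges locally uniformly to a function with zero set $H$. By (i), it suffices to show that $Y=LS$ for some $L$. This can be done one component at a time, so let $k=1$. Then $Y$ is centered, nondegenerate and normal. The portmanteau theorem gives $P(S\in H)\ge p$, so $H$ has positive Lebesgue measure.

Put $g_n(s)=r_n(\phi_n(\mu_n+s/r_n)-\phi_n(\mu_n))/\|\nabla\phi_n(\mu_n)\|$ and $Y_n=g_n(r_n(T_n-\mu_n))$. Let $h\in H$, let $h_n\in M_n$ converge to $h$, and take $\theta_n'$ from condition 3. By Le Cam's first and third lemmas \citep[chapter 6]{vdv98}, the law of $Y_n$ under $\theta_n'$ converges to the law of $Y$ under the measure $Q_h$ with density $\exp(h^\top\Sigma^{-1}S-h^\top\Sigma^{-1}h/2)$. This law is nondegenerate.

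By (i), all limit laws of $(Y_n-g_n(h_n))/\|\nabla g_n(h_n)\|$ under $\theta_n'$ are centered, nondegenerate and normal, and this sequence is tight. The convergence of types theorem now shows that $Y$ is normal under $Q_h$, with mean $\lim g_n(h_n)$.

By lemma \ref{lem:normal}, $(S,Y)$ is jointly normal. Write $Y=\ell\cdot S+W$, with $W$ centered normal and independent of $S$. The mean of $Y$ under $Q_h$ is $\ell\cdot h$, so $g_n(h_n)\to\ell\cdot h$. The same argument applies along any subsequence. Hence $g_n(s)-\ell\cdot s\to0$ uniformly over bounded $s\in M_n$. Condition 2 and the portmanteau theorem now give $P(|W|\le\epsilon)\ge p$ for every $\epsilon>0$. A normal variable with an atom at zero vanishes, so $Y=\ell\cdot S$.
\epf

\end{document}
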